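\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{On the Asymptotic Capacity of Single-Server Multi-Message PIR with Sparse Side Information under Vanishing Leakage or Independent Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a user who holds $M$ of the $K$ messages stored on a single server and wants $D$ others without revealing which. With perfect privacy, and with $M$ known to the server, the optimal download is $K-M$ for $D>M$ and is open for $2\le D\le M$. We determine the optimal download to first order, on both sides of this threshold, when $M+D=o(K)$ and either of the two assumptions is slightly relaxed.

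Let $\phi$ be the piecewise linear function with $\phi(j)=1/(j+1)$ at the nonnegative integers, and let $D\to\infty$. If the server's posterior on the whole demand set may differ from uniform by an inverse polynomial in $D$, in total variation, then the optimal download is $(1+o(1))K\phi(M/D)$. The same formula holds with \emph{perfect} privacy if messages are cached independently, $M$ is the expected cache size, and $M/D$ tends to a positive constant. In these settings a user who wants twice as many messages as it holds needs three quarters of the database. We also find the optimal download for exponentially small leakage when $M/D$ tends to a non-integer, and for fixed $D$ and $M$ when the leakage vanishes more slowly than $1/K$. The converses cover nonlinear and interactive protocols over every finite field. They rest on a direct-sum theorem for recovery sets.
\end{abstract}

\section{Introduction}

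Private Information Retrieval (PIR) lets a user read from a remote database while hiding what is read. With one server and information-theoretic privacy, this takes a download of the entire database~\cite{CGKS}. Kadhe \emph{et al.}~\cite{KGHES} showed that side information removes this obstacle: a user who holds $M$ random messages out of $K$ can retrieve one more by downloading $\lceil K/(M+1)\rceil$ coded messages. This problem is known as PIR with Side Information (PIR-SI).

Heidarzadeh \emph{et al.}~\cite{HGKES} asked what side information is worth to a user who wants $D$ messages. For $D>M$ they proved that the optimal download is $K-M$. For $2\le D\le M$ they left the capacity open and gave the Generalized Partition and Code (GPC) protocol, which downloads about $KD/(D+\lfloor M/D\rfloor)$ messages. If $D$ grows, $D=o(K)$ and $M/D$ stays bounded, both quantities are $(1-o(1))K$. Later work reduced the download to about $KD/(M+D)$ by protecting each demanded index separately, so that the server may learn correlations between the indices~\cite{HKES}.

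The converse in~\cite{HGKES} uses specially chosen demand sets, which can form a tiny fraction of all demand sets. It needs privacy to be exact, and it needs the server to be certain that the user holds at most $M$ messages. This paper asks what it costs to protect the whole demand set when one of these two conditions is relaxed.

\subsection{Main Contributions of This Work}

We work throughout with $M+D=o(K)$. For real $r\ge0$, put $j=\lfloor r\rfloor$ and $f=r-j$, and define
\[
\phi(r)\triangleq\frac{1-f}{j+1}+\frac{f}{j+2}.
\]
This function is convex and decreasing.

For $D\to\infty$ and inverse-polynomial leakage, the optimal download is $(1+o(1))K\phi(M/D)$ for all ratios $M/D$ (Theorem~\ref{thm:1}). For $D\to\infty$ and $M/D$ tending to a positive constant, the same holds with no leakage if messages are cached independently (Theorem~\ref{thm:2}). Theorem~\ref{thm:3} gives the download for each finite positive leakage exponent at non-integer ratios, and shows how the threshold of~\cite{HGKES} returns as the exponent grows. Theorem~\ref{thm:4} treats fixed $D$ and $M$. Table~\ref{tbl} lists the results.

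The main step is the converse. One side information message may help to decode many demands, and the set of messages used may depend on the demand set in an arbitrary way. We prove that this freedom gives no first-order gain. After a small fraction of the database is revealed, almost every small batch needs nearly the sum of what its members need one at a time, each term being capped at a large constant (Theorem~\ref{thm:sum}). These terms are integers, which is why $\phi$ appears in place of $1/(1+r)$.

We do not settle the case of perfect privacy with a known $M\ge D\ge2$, although our converses apply to it (Remark~3). We also do not treat $M+D=\Theta(K)$.

\begin{table}[t]
\caption{Optimal download divided by $K$, up to a factor $1+o(1)$, for $M+D=o(K)$.}
\label{tbl}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Side information & Parameters & Leakage $\epsilon$ & Download\\
\hline
Fixed size & $D>M$ & $0$ & $1$ (\cite{HGKES})\\
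Fixed size & $D\to\infty$ & $D^{-O(1)}\le\epsilon\to0$ & $\phi(M/D)$ (Theorem~\ref{thm:1})\\
Independent caching & $D\to\infty$, $M/D\to r\in(0,\infty)$ & $0$ & $\phi(r)$ (Theorem~\ref{thm:2})\\
Fixed size & $D\to\infty$, $M/D\to r\notin\mathbb Z$ & $e^{-\theta D}$ & $\phi(\lfloor r\rfloor+a)$ (Theorem~\ref{thm:3})\\
Fixed size & $D$, $M$ fixed & $1/K\ll\epsilon\to0$ & $1/(\lfloor M/D\rfloor+1)$ (Theorem~\ref{thm:4})\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Independently of~\cite{HGKES}, Li and Gastpar~\cite{LG} gave a partition-based protocol and stated that it is optimal among linear protocols. Kadhe \emph{et al.}~\cite{KHSK} later showed that perfectly private scalar-linear protocols are equivalent to linear codes with cooperative locality~\cite{RMV}, and deduced the lower bound $KD/(M+D)$ for such protocols. Through this equivalence, the high-girth graph codes of~\cite{RMV} give download $2KD/(M+D)$ when $D$ divides $M$ and $K$ is suitably large. This is below the cost of partitioning when $D\ge3$ and $M/D$ is large. We use the random permutation of~\cite{KHSK} to turn codes into protocols.

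Huangfu and Bai~\cite{HB} construct leaky PIR-SI protocols for one demand and several servers under differential privacy. In computational PIR, probabilistic batch codes accept a small failure probability to save work~\cite{ACLS}. Amortized locality against adversarial errors is studied in~\cite{BZ}. These works do not give a converse for the present problem.

Our proofs borrow several ideas. Hiding a set inside a random set comes from work on the sunflower lemma~\cite{ALWZ}, in the planted form of~\cite{MNSZ}. Lemma~\ref{lem:tal} is a one-sided inequality of Talagrand's type, proved by his induction method~\cite{Tal}. Encoding symbols in a random order is the method of Paturi, Pudl\'ak and Zane~\cite{PPZ}. Our decoder is the peeling decoder of~\cite{LMSS}, and removing a few residual erasures with a high-rate outer code is familiar from Raptor codes~\cite{Sho}.

\section{Problem Formulation}

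We write $[K]=\{1,\dots,K\}$ and call a subset of $[K]$ of size $D$ a \emph{$D$-set}. Entropies are in nats. The server stores $X=(X_1,\dots,X_K)$, whose entries are independent and uniform over a finite field $\mathbb F_q$. Put $L\triangleq\ln q$. The \emph{demand index set} $W$ is a uniform $D$-set. The \emph{side information index set} $S\subseteq[K]\setminus W$ follows one of two laws.
\begin{itemize}
\item \emph{Fixed size}, as in~\cite{HGKES}: $S$ is a uniform subset of $[K]\setminus W$ of size $M$.
\item \emph{Independent caching}: each index outside $W$ lies in $S$ independently with probability $M/(K-D)$.
\end{itemize}
In both cases $\EE|S|=M$, and $(W,S)$ is independent of $X$. The user knows $U\triangleq(W,S,X_S)$. The server knows $X$ and the law of $(W,S)$.

A protocol has finitely many rounds. In round $k$ the user sends a discrete query $Q_k$, which is a stochastic function of $U$ and the earlier exchange. The server returns an answer $A_k$, which is a function of $X$ and the exchange so far. Let $T$ be the whole transcript. The \emph{recoverability condition} is $H(X_W|U,T)=0$. The \emph{privacy condition} with \emph{leakage} $\epsilon$ is
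\[
\EE\,\bigl\|P_{W|X,T}-P_W\bigr\|_{\mathrm{TV}}\le\epsilon .
\]
For $\epsilon=0$ this is the privacy condition of~\cite{HGKES}.

The \emph{download} of a protocol is
\[
N\triangleq\frac1L\sum_k H(A_k|Q_1,A_1,\dots,A_{k-1},Q_k).
\]
In our achievability proofs we bound the expected number of field symbols sent, which is at least $N$. Let $N^*$ be the infimum of $N$ over protocols that satisfy both conditions. The \emph{capacity} is $D/N^*$. All limits are taken as $K\to\infty$. The parameters $D$, $M$, $\epsilon$ and $q$ may depend on $K$, and no assumption is made on $q$.

\section{Main Results}

The four theorems below are proved in Sections~\ref{sec:1}--\ref{sec:4}, using the combinatorial result of Section~\ref{sec:sum}. In each of them a one-round scalar-linear protocol is asymptotically optimal.

\begin{theorem}\label{thm:1}
In the fixed-size model, let $D\to\infty$, $M+D=o(K)$ and $\epsilon\to0$. Suppose that either $\epsilon\ge D^{-O(1)}$, or $M=O(D)$ and $\epsilon\ge e^{-o(D)}$. Then
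\[
N^*=(1+o(1))\,K\phi(M/D).
\]
\end{theorem}

The converse combines the direct-sum theorem with an encoding argument. The protocol, which we call \emph{Partition and Peel}, requests the sums over the blocks of a partition, together with a few longer sums that separate demands falling in the same block.

\textbf{Remark 1.} The individually private protocol of~\cite{HKES} downloads $(1+o(1))K/(1+M/D)$ messages. Since $(1+r)\phi(r)=1+\frac{f(1-f)}{(j+1)(j+2)}$, protecting the whole demand set as in Theorem~\ref{thm:1} costs asymptotically at most $9/8$ times as much. When $D$ divides $M$, it costs the same to first order.

\begin{theorem}\label{thm:2}
In the independent caching model, let $\epsilon=0$, $D\to\infty$, $D=o(K)$ and $M/D\to r\in(0,\infty)$. Then $N^*/K\to\phi(r)$.
\end{theorem}

The protocol pairs the rare demand patterns that need much side information with the rare users who hold that much.

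\textbf{Remark 2.} For $r=1/2$, the user holds fewer than $D$ messages with probability tending to one, yet perfect privacy costs only $(3/4+o(1))K$. If the server were told $|S|$, the cost would be $(1-o(1))K$.

Write $\kl(f\|a)=f\ln\frac fa+(1-f)\ln\frac{1-f}{1-a}$.

\begin{theorem}\label{thm:3}
In the fixed-size model, let $D\to\infty$, $D=o(K)$ and $M/D\to r=j+f$, where $j\ge0$ is an integer and $0<f<1$. Let $\epsilon=e^{-(\theta+o(1))D}$ with $0<\theta<\infty$. Then $N^*/K\to\phi(j+a)$, where $a$ is the unique solution of $\kl(f\|a)=\theta$ in $(0,f)$.
\end{theorem}

As $\theta$ runs from $0$ to $\infty$, this limit rises from $\phi(r)$ to $1/(j+1)$. For $r<1$ it is less than $1$ at every finite exponent.

\begin{theorem}\label{thm:4}
In the fixed-size model, let $D$ and $M$ be fixed, $\epsilon\to0$ and $K\epsilon\to\infty$. Then $N^*/K\to1/(\lfloor M/D\rfloor+1)$.
\end{theorem}

\textbf{Remark 3.} A perfectly private protocol meets every leakage constraint. Letting $\theta\to\infty$ shows that, for $K$, $D$ and $M$ as in Theorem~\ref{thm:3}, it downloads at least $(1-o(1))K/(\lfloor r\rfloor+1)$ messages. This is strictly more than the bound $KD/(M+D)$ of~\cite{KHSK}, and it needs no linearity.

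\section{A Direct-Sum Property of Recovery Sets}\label{sec:sum}

Let $\cF_1,\dots,\cF_K$ be families of subsets of $[K]$, each closed under taking supersets. We think of $\cF_i$ as the sets from which message $i$ can be recovered. With $\min\emptyset=\infty$, define
\[
d_i(Y)\triangleq\min_{F\in\cF_i}|F\setminus Y|,\qquad
c(V)\triangleq\min\Bigl\{|F|:F\in\bigcap_{i\in V}\cF_i\Bigr\}.
\]
Thus $d_i(Y)$ is the cost of recovering $i$ when $Y$ is free, and $c(V)$ is the cost of recovering all of $V$.

\begin{theorem}\label{thm:sum}
For every $\eta\in(0,1)$ there is $\delta(\eta)>0$ with the following property. For $1\le D\le\delta(\eta)K$ and any families as above, there is a set $Z$ with $|Z|\le\eta K$ such that the integers $\ell_i\triangleq\min\{\lceil1/\eta\rceil,d_i(Z)\}$ satisfy
\begin{equation}\label{eq:sum}
c(V)\ge\sum_{i\in V}\ell_i-\eta D
\end{equation}
for all but at most an $\eta^D$ fraction of the $D$-sets $V$.
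\end{theorem}

The next example shows why both $Z$ and the exceptional sets are needed.

\begin{example}
In the binary simplex code, the symbols are indexed by nonzero vectors and satisfy $x_v=x_u+x_{u+v}$. One symbol needs two others, but $D$ symbols need only $D+1$ others, since they can share $u$~\cite{RMV}. Additivity fails until a small set is revealed. Next, consider a code that repeats each symbol three times. A small $Z$ leaves $\ell_i=1$ for most $i$, but a set made of two copies each of $D/2$ symbols costs only $D/2$.
\end{example}

Let $R_p$ be a random subset of $[K]$ that contains each index independently with probability $p$, and is independent of everything else. The first lemma shows that a recovery set for one batch, hidden inside $R_p$, recovers many other indices.

\begin{lemma}\label{lem:plant}
Let $D<K$, and let $V$ be uniform on a family that contains a fraction $\beta>0$ of the $D$-sets, all of finite cost. Let $F=F(V)$ attain $c(V)$. Put $\nu_i=\PP(i\in V)/D$ and $\pi_i(p)=\PP(F\cup R_p\in\cF_i)$. For $0<p\le1$,
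\begin{equation}\label{eq:plant}
\sum_{i:\nu_i>0}\nu_i\ln\frac{(K-D)\nu_i}{\pi_i(p)}\le\frac1D\ln\frac1\beta+\frac{\EE|F|}{D}\ln\frac1p .
\end{equation}
In particular, $\sum_i\pi_i(p)\ge(K-D)\,\beta\, p^{\EE|F|/D}$.
\end{lemma}

\begin{proof}
List $V$ in a uniformly random order as $i_1,\dots,i_D$, and put $Y=F\cup R_p$. The list has entropy at least $\ln\beta+D\ln(K-D)$. Given the list, $Y$ has the law of $R_p$ conditioned to contain $F$, whose divergence from the law of $R_p$ is $|F|\ln(1/p)$. Hence $I(i_1,\dots,i_D;Y)\le\EE|F|\ln(1/p)$. Subadditivity and symmetry give
\[
D\,H(i_1|Y)\ge\ln\beta+D\ln(K-D)-\EE|F|\ln(1/p).
\]
The index $i_1$ has law $\nu$. Given $i_1=i$, the set $Y$ lies in $\cF_i$, an event of unconditional probability $\pi_i(p)$. Therefore $I(i_1;Y)\ge\sum_i\nu_i\ln(1/\pi_i(p))$, that is, $H(i_1|Y)\le\sum_i\nu_i\ln(\pi_i(p)/\nu_i)$. This proves~\eqref{eq:plant}. The last claim follows from Jensen's inequality and $\beta^{1/D}\ge\beta$.
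\end{proof}

The second lemma, proved in the Appendix, links such probabilities to integer costs.

\begin{lemma}\label{lem:tal}
Let $\cF$ be a family of subsets of $[K]$, and let $d(Y)=\min_{F\in\cF}|F\setminus Y|$. For $0<p\le\gamma<1$ and $k\ge0$,
\[
\PP(R_p\in\cF)\;\PP(d(R_\gamma)\ge k)\le(p/\gamma)^k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Put $J=\lceil1/\eta\rceil$ and $\Lambda=J/\eta$. Choose $\gamma<1/(4\Lambda)$, and then $p<\gamma$, so small that
\begin{equation}\label{eq:const}
\frac{\ln(4/\eta)}{\ln(1/(4\Lambda\gamma))}\le\frac{\eta}{2J},
\qquad
\frac\eta2\ln\frac1p>\ln\frac{12}{\eta\gamma^J}.
\end{equation}
Set $n=\lceil p^{-J}\rceil$ and $\delta(\eta)=\gamma/(nJ)$. Note that $D\le K/2$.

Let $Z$ minimize $\sum_i\min\{J,d_i(Z)\}+\Lambda|Z|$. Comparison with the empty set gives $|Z|\le\eta K$. Comparison with $Z\cup Y$ gives, for every set $Y$,
\begin{equation}\label{eq:stable}
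\bigl|\{i:d_i(Z\cup Y)<\ell_i\}\bigr|\le\Lambda|Y|.
\end{equation}

Suppose that more than an $\eta^D$ fraction of the $D$-sets violate~\eqref{eq:sum}. Let $V$ be uniform on these sets, and take $F$, $\nu$ and $\pi_i$ from Lemma~\ref{lem:plant}. With $\mu=\sum_i\nu_i\ell_i$, we have $|F|\le JD$ and $\EE|F|\le(\mu-\eta)D$.

We first discard a small set of indices. Let $F_1,\dots,F_n$ be independent copies of $F$, and put $Y=F_1\cup\dots\cup F_n\cup R_\gamma$. Then $\EE|Y|\le2\gamma K$. Let $E$ be the set of $i$ with $\PP(d_i(Z\cup Y)<\ell_i)>1/2$. By~\eqref{eq:stable}, $|E|\le4\Lambda\gamma K$. Inequality~\eqref{eq:plant} with $p$ replaced by $1$ shows that the divergence of $\nu$ from the uniform law is at most $\ln(2/\eta)$. By data processing, this divergence is at least $\nu(E)\ln(1/(4\Lambda\gamma))-\ln2$. So~\eqref{eq:const} gives $\nu(E)\le\eta/(2J)$.

Next we bound $\pi_i(p)$ for $i\notin E$. Define $g(F)=\PP(d_i(F\cup R_\gamma)\ge\ell_i\mid F)$ and $\alpha=\PP(g(F)<1/4)$. Since $d_i$ does not increase when its argument grows,
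\[
\tfrac12\le\PP(d_i(Z\cup Y)\ge\ell_i)\le\EE\min_{k\le n}g(F_k)\le\tfrac14+(1-\alpha)^n .
\]
Hence $\alpha\le(\ln4)/n\le2p^J$. For each value of $F$ with $g(F)\ge1/4$, apply Lemma~\ref{lem:tal} to the family $\{G:F\cup G\in\cF_i\}$, whose distance function is $d_i(F\cup\,\cdot\,)$. Averaging over $F$ gives
\[
\pi_i(p)\le2p^J+4(p/\gamma)^{\ell_i}\le6\gamma^{-J}p^{\ell_i}.
\]

Finally, $\sum_i\nu_i\ln((K-D)\nu_i)\ge-\ln2$ and $\sum_{i\notin E}\nu_i\ell_i\ge\mu-\eta/2$. Using $\pi_i(p)\le1$ for $i\in E$, we see that the left side of~\eqref{eq:plant} is at least
\[
(\mu-\eta/2)\ln(1/p)-\ln(12\gamma^{-J}).
\]
The right side is at most $\ln(1/\eta)+(\mu-\eta)\ln(1/p)$. This contradicts~\eqref{eq:const}.
\end{proof}

\section{PIR-SI Problem: The case of vanishing leakage}\label{sec:1}

By passing to subsequences, it suffices to prove Theorem~\ref{thm:1} when $M/D\to r$ for some $r\in[0,\infty]$. The lemmas of this section hold in both side information models.

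\subsection{Proof of Converse for Theorem~\ref{thm:1}}

Fix a protocol with leakage $\epsilon$. For a transcript $t$, let $\mathcal C_t$ be the set of databases on which the server replies to the queries in $t$ with the answers in $t$. Given $(X,T)=(x,t)$, define
\[
\cF_i\triangleq\bigl\{F:\ \text{every }x'\in\mathcal C_t\text{ that agrees with }x\text{ on }F\setminus\{i\}\text{ has }x'_i=x_i\bigr\}.
\]
These families are closed under supersets, and membership of $F$ in $\cF_i$ does not depend on whether $i\in F$. The families and their cost function $c$ are functions of $(X,T)$. Let $W^*$ be a uniform $D$-set independent of $(X,T)$. The following is a quantitative form of the necessary condition in~\cite{HGKES}.

\begin{lemma}\label{lem:nec}
For every $m$, $\PP(c(W^*)>m)\le\PP(|S|>m)+\epsilon$.
\end{lemma}

\begin{proof}
Given $(W,S)$ and $X=x$, the probability of $t$ is the indicator of $x\in\mathcal C_t$ times a factor that depends on $x$ only through $x_S$. So if $(W,S,x,t)$ has positive probability, then so does $(W,S,x',t)$ for each $x'\in\mathcal C_t$ with $x'_S=x_S$. Recoverability forces $x'_W=x_W$. Thus $c(W)\le|S|$ almost surely. By the privacy condition, the laws of $(W,X,T)$ and $(W^*,X,T)$ are within $\epsilon$ in total variation.
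\end{proof}

To turn recovery sets into a bound on the download, we assign a random time $\tau_i\in[0,1]$ to each index. Call $i$ \emph{forced} if $\{k:\tau_k<\tau_i\}\in\cF_i$.

\begin{lemma}\label{lem:code}
Let $\tau$ be conditionally independent of $U$ given $(X,T)$. Suppose that its conditional law always has divergence at most $\Delta$ from the uniform law on $[0,1]^K$. Then
\[
N\ge\EE\bigl|\{i\notin S:i\text{ is forced}\}\bigr|-\Delta/\ln2 .
\]
\end{lemma}

\begin{proof}
Each query is independent of $X$ given $U$ and the earlier exchange. The chain rule therefore gives $I(X;T|U)\le NL$. The assumption on $\tau$ gives $I(X;\tau|U,T)\le\Delta$. As $H(X|U)=(K-M)L$, we obtain
\[
H(X|U,T,\tau)\ge(K-M-N)L-\Delta .
\]
Now reveal the messages in increasing order of time. The transcript and the earlier messages determine whether the next index is forced, and its value if it is. Messages in $S$ are part of $U$. Hence $H(X|U,T,\tau)$ is at most $L$ times the expected number of unforced indices outside $S$. Compare the two bounds and use $L\ge\ln2$.
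\end{proof}

\begin{lemma}\label{lem:single}
Let $\eta\in(0,1)$ and $D\le\delta(\eta)K$. There are integers $0\le\ell_i\le\lceil1/\eta\rceil$, depending on $(X,T)$, such that
\begin{align}
\frac NK&\ge\EE\,\frac1K\sum_{i=1}^K\frac1{\ell_i+1}-\frac MK-3\eta-\eta\log_2\frac1\eta,\label{eq:down}\\
\PP\Bigl(\sum_{i\in W^*}\ell_i>m+\eta D\Bigr)&\le\PP(|S|>m)+\epsilon+\eta^D\quad\text{for every }m.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
For each value of $(X,T)$, take $Z$ and $\ell_i$ from Theorem~\ref{thm:sum}. Then~\eqref{eq:tail} follows from Lemma~\ref{lem:nec}.

Draw the times independently, uniformly on $[0,\eta]$ for indices in $Z$ and on $[0,1]$ for the others. We may take $\Delta=\eta K\ln(1/\eta)$. If $i\notin Z$ and $\ell_i<\lceil1/\eta\rceil$, then $i$ is forced whenever $\tau_i>\eta$ and $\ell_i$ specified indices precede it. This has probability $\int_\eta^1u^{\ell_i}du\ge1/(\ell_i+1)-\eta$. If $\ell_i=\lceil1/\eta\rceil$, the same lower bound holds because it is negative. Omitting the indices in $Z\cup S$ loses at most $\eta K+M$ in expectation. Lemma~\ref{lem:code} now gives~\eqref{eq:down}.
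\end{proof}

Put $\bar\ell=\frac1K\sum_i\ell_i$. By convexity, the expectation in~\eqref{eq:down} is at least $\EE\,\phi(\bar\ell)$.

\emph{The case $r<\infty$.} Fix $\eta$ and take $m=M+\eta D$. The right side of~\eqref{eq:tail} tends to zero. Given $(X,T)$, the sum $\sum_{i\in W^*}\ell_i$ has mean $D\bar\ell$ and variance at most $\lceil1/\eta\rceil^2D$. Chebyshev's inequality then gives $\PP(\bar\ell>r+4\eta)\to0$. By~\eqref{eq:down},
\[
\liminf N/K\ge\phi(r+4\eta)-3\eta-\eta\log_2(1/\eta),
\]
and we let $\eta\to0$.

\emph{The case $r=\infty$.} Put $\rho=M/D$, fix $s>0$, and let $p_0=e^{-s/\rho}$. Given $(X,T)$, let $\beta$ be the fraction of $D$-sets of cost at most $M$. Lemma~\ref{lem:nec} gives $\EE\beta\ge1-\epsilon$. Draw $F$ as in Lemma~\ref{lem:plant} from these sets, or take $F=\emptyset$ if $\beta=0$. Given $F$, draw the times independently, uniformly on $[0,p_0]$ in $F$ and on $[0,1]$ outside $F$. By convexity of divergence, we may take $\Delta=M\ln(1/p_0)=sD$.

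If $i\notin F$ and $\tau_i=p>p_0$, the indices preceding $i$ are distributed as $(F\cup R_p)\setminus\{i\}$. Also $|F\cup S|\le2M$. By Lemma~\ref{lem:plant}, the conditional expected number of forced indices outside $S$ is at least
\[
\int_{p_0}^1\bigl((K-D)\beta p^\rho-2M\bigr)\,dp\ge\beta(1-e^{-s})\frac{K-D}{\rho+1}-2sD .
\]
Lemma~\ref{lem:code} gives $N\ge(1-\epsilon)(1-e^{-s})\frac{K-D}{\rho+1}-4sD$. Since $M+D=o(K)$, we have $D=o(K/(\rho+1))$. Moreover $(\rho+1)\phi(\rho)\to1$. Letting $s\to\infty$ after $K\to\infty$ completes the converse.

\subsection{Proof of Achievability for Theorem~\ref{thm:1}}

A \emph{layout} consists of one \emph{inner} partition of $[K]$ and $w$ \emph{outer} partitions. Each outer partition has $\lceil K/B\rceil$ blocks of size at most $B$. For a $D$-set $V$, let $\kappa(V)$ be the least size of a set $F\subseteq[K]\setminus V$ such that, for $x\in\mathbb F_q^K$, the block sums of $x$ and the values $x_F$ determine $x_V$. Put $\kappa(V)=\infty$ if there is no such set.

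\textbf{Partition and Peel Protocol:} The layout is public, and there are four steps.

\emph{Step 1:} The user draws a $D$-set $V$ with $\kappa(V)\le|S|$, from a law that depends only on $|S|$. It extends a set attaining $\kappa(V)$ to a set $F\subseteq[K]\setminus V$ of size $|S|$, by a fixed rule.

\emph{Step 2:} The user sends a permutation $\sigma$ of $[K]$, chosen uniformly subject to $\sigma(V)=W$ and $\sigma(F)=S$.

\emph{Step 3:} For every block $P$ of the layout, the server returns $\sum_{i\in P}X_{\sigma(i)}$.

\emph{Step 4:} The user computes $X_W$ from these sums and $X_S$.

\begin{example}
Let $M=D/2$. Make slightly more than half of the positions singleton blocks, and pair up the others. This gives about $3K/4$ inner blocks. A typical $V$ has fewer than $D/2$ elements in pairs, and the side information is placed at their partners. A small fraction of $V$ consists of complete pairs. The outer blocks recover those elements.
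\end{example}

\begin{lemma}\label{lem:prot}
The protocol satisfies the recoverability condition. Its leakage is the total variation distance between the law of $V$ and the uniform law.
\end{lemma}

\begin{proof}
Recoverability follows from the choice of $F$. Given $(V,|S|)$, the pair $(W,S)$ is uniform among disjoint pairs of the given sizes, so $\sigma$ is a uniform permutation. Hence $V$ is independent of $(\sigma,X)$. Since $W=\sigma(V)$, the server's posterior on $W$ is the image under $\sigma$ of the law of $V$.
\end{proof}

In the fixed-size model we take $V$ uniform on $\{V:\kappa(V)\le M\}$. The leakage is then the fraction of $D$-sets with $\kappa(V)>M$.

It remains to choose the layout. Let $b_i$ be the number of other elements in the inner block of $i$. Let $z(V)$ be the number of elements of $V$ that share an inner block with another element of $V$. Call a nonempty set \emph{stopping} if no outer block meets it in exactly one element.

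\begin{lemma}\label{lem:peel}
(i) If $V$ contains no stopping set, then $\kappa(V)\le\sum_{i\in V}b_i+Bz(V)$.

(ii) Fix a partition with blocks of size at most $b$, and let $s\le K/2$. The probability that at least $k$ elements of a uniform $s$-set share a block with another of its elements is at most $2^s(2sb/K)^{k/2}$.

(iii) If $w\ge2$ and $16eBD\le K$, the outer partitions can be chosen so that at most a fraction $C_wD^{2-w}$ of the $D$-sets contain a stopping set, where $C_w$ depends only on $w$.

(iv) If $w=4$ and $128eB^2D\le K$, they can be chosen so that no $D$-set contains a stopping set.
\end{lemma}

\begin{proof}
(i) First decode each element that is alone in its inner block. While undecoded elements remain, some outer block contains exactly one of them, and we decode it. Take $F$ to be the union of the blocks used, minus $V$.

(ii) Expose the elements one at a time. Each lands in an occupied block with conditional probability at most $2sb/K$. At least $k/2$ of them must do so, and there are at most $2^s$ choices of which.

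For (iii) and (iv), relabel each outer partition by an independent uniform permutation. A singleton is never stopping. By (ii), a fixed set of size $s\in[2,D]$ is stopping with probability at most $(8sB/K)^{ws/2}$. Under (iii), a fixed $D$-set contains a stopping set with probability at most
\[
\sum_{s=2}^D\Bigl[\frac{eD}{s}\Bigl(\frac{8sB}{K}\Bigr)^{w/2}\Bigr]^s
\le\sum_{s=2}^D2^{-s}\Bigl(\frac sD\Bigr)^{w-2}\le C_wD^{2-w},
\]
and some choice of partitions does as well as this average. Under (iv), the expected number of stopping sets of size at most $D$ is at most $\sum_{s=2}^D(64eB^2s/K)^s<1$.
\end{proof}

For $u\ge0$, let $G_u$ be the random variable on $\{\lfloor u\rfloor,\lfloor u\rfloor+1\}$ with mean $u$, and put
\[
I_u(v)\triangleq\sup_{\lambda\ge0}\bigl(\lambda v-\ln\EE e^{\lambda G_u}\bigr).
\]
This function is nondecreasing in $v$ and positive for $v>u$. For an integer $j$ and $0<a\le y<1$, we have $I_{j+a}(j+y)=\kl(y\|a)$.

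\begin{lemma}\label{lem:layout}
Fix $u\ge0$ and an integer $B\ge1$, and let $D\to\infty$ with $D=o(K)$. For large $K$ there is a layout with $K(\phi(u)+4/B)+O(1)$ blocks in which $\kappa(V)\le(u+1+B)D$ for every $D$-set $V$. For each fixed $\xi>0$, a uniform $D$-set satisfies
\[
\PP(\kappa(V)\ge vD)\le e^{-DI_u(v-\xi)}+e^{-\omega(D)},
\]
where the last term does not depend on $v$.
\end{lemma}

\begin{proof}
Let $j=\lfloor u\rfloor$. Use $\lfloor(u-j)K/(j+2)\rfloor$ inner blocks of size $j+2$. Divide the remaining positions into blocks of size $j+1$, the last one possibly smaller. Take the outer partitions from Lemma~\ref{lem:peel}(iv). Then Lemma~\ref{lem:peel}(i) applies to every $V$.

For uniform $i$, the variable $b_i$ is stochastically dominated by $G_u$. The expectation of a continuous convex function of a sum sampled without replacement is at most its value under sampling with replacement~\cite[Theorem~4]{Hoe}. The Chernoff bound thus gives $\PP(\sum_{i\in V}b_i\ge(v-\xi)D)\le e^{-DI_u(v-\xi)}$. By Lemma~\ref{lem:peel}(ii), $\PP(Bz(V)\ge\xi D)=e^{-\omega(D)}$.
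\end{proof}

\emph{The case $r<\infty$.} If $r=0$, the user downloads everything. Otherwise apply Lemma~\ref{lem:layout} with $u<r$ and $\xi=(r-u)/2$. The leakage is $e^{-\Omega(D)}$, which is eventually below $\epsilon$ under either hypothesis of the theorem. Letting $u\to r$ and $B\to\infty$ gives $\limsup N^*/K\le\phi(r)$.

\emph{The case $r=\infty$.} Here $\epsilon\ge D^{-O(1)}$, so we can fix $w\ge3$ with $D^{2-w}=o(\epsilon)$. Fix $\eta\in(0,1)$ and put $\rho=M/D$. Use inner blocks of size $\lfloor(1-\eta)\rho\rfloor$, the last one possibly smaller. Take the outer partitions from Lemma~\ref{lem:peel}(iii) with $B=\lceil w\rho/\eta\rceil$; the lemma applies because $BD=O(M)=o(K)$.

If $\kappa(V)>M$, then $V$ contains a stopping set, or $z(V)>\eta M/B\ge\eta^2D/(2w)$. The leakage is therefore at most
\[
C_wD^{2-w}+2^D(2M/K)^{\eta^2D/(4w)}=o(\epsilon).
\]
The number of blocks is at most $\bigl(\frac1{1-\eta}+\eta+o(1)\bigr)K/\rho$. Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:1}.

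\section{PIR-SI Problem: The case of independent caching}\label{sec:2}

\subsection{Proof of Converse for Theorem~\ref{thm:2}}

The variance of $|S|$ is at most $M=O(D)$, so $\PP(|S|>M+\eta D)\to0$. The argument for $r<\infty$ after Lemma~\ref{lem:single} then applies without change.

\subsection{Proof of Achievability for Theorem~\ref{thm:2}}

Fix $0<u<u'<r$ and an integer $B>r$, and take the layout of Lemma~\ref{lem:layout}. If $|S|<u'D$, the user requests the whole database. This event is independent of $W$ and has probability $o(1)$. Let $M'$ have the law of $|S|$ conditioned on $|S|\ge u'D$. We claim that, for large $K$ and a uniform $D$-set $V$,
\begin{equation}\label{eq:dom}
\PP(\kappa(V)\ge vD)\le\PP(M'\ge vD)\quad\text{for all }v.
\end{equation}
The right side is $1$ for $v\le u'$, and the left side is $0$ for $v>u+1+B$. So let $v\in[u',u+1+B]$.

For $y>0$, put $h_y(v)=\sup_{\lambda\ge0}(\lambda v-y(e^\lambda-1))$. This equals $v\ln(v/y)-v+y$ for $v\ge y$, and $0$ otherwise. Since $\EE e^{\lambda G_u}\le\exp(u(e^\lambda-1))$, we have $I_u\ge h_u$. Also $h_u(v)>h_r(v)$ for every $v>u$. By continuity and compactness, there is $\xi>0$ with $h_u(v-\xi)\ge h_r(v)+\xi$ on the whole interval. Lemma~\ref{lem:layout} now gives
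\[
\PP(\kappa(V)\ge vD)\le e^{-D(h_r(v)+\xi)}+e^{-\omega(D)} .
\]
On the other hand, put $n=K-D$ and $m=\lceil\max\{v,r\}D\rceil$. Since $m$ and $M$ are $O(D)=o(n)$, Stirling's formula gives, uniformly in $v$,
\[
\PP(M'\ge vD)\ge\PP(|S|=m)\ge\frac{(n-m)^m}{m!}\Bigl(\frac Mn\Bigr)^m\Bigl(1-\frac Mn\Bigr)^n=e^{-D(h_r(v)+o(1))}.
\]
As $h_r$ is bounded on the interval, this proves~\eqref{eq:dom}.

By~\eqref{eq:dom}, there is a coupling of a uniform $V$ with $M'$ in which $\kappa(V)\le M'$ always. In Step~1, the user draws $V$ from its conditional law given $M'=|S|$. Conditioned on $|S|\ge u'D$, the set $V$ is then exactly uniform. The proof of Lemma~\ref{lem:prot} applies under this conditioning, so privacy is perfect. The expected download is at most $K(\phi(u)+4/B+o(1))$. Let $u\to r$ and $B\to\infty$.

\section{PIR-SI Problem: The case of exponentially small leakage}\label{sec:3}

\subsection{Proof of Converse for Theorem~\ref{thm:3}}

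Fix $a'\in(a,f)$ and put $u=j+a'$. Then $I_u(r)=\kl(f\|a')<\theta$. Take any $\eta$ so small that $\eta<e^{-\theta}$ and $I_u(r+3\eta)<\theta$. Apply~\eqref{eq:tail} with $m=M$. By Markov's inequality, with probability at least $1-1/D$ the outcome $(X,T)$ satisfies
\begin{equation}\label{eq:typ}
\PP\Bigl(\sum_{i\in W^*}\ell_i>M+\eta D\Bigm|X,T\Bigr)\le D(\epsilon+\eta^D)=e^{-(\theta+o(1))D}.
\end{equation}
We claim that, for large $K$, every such outcome has $\bar\ell<u$.

Suppose not. Along a subsequence, the empirical laws of the $\ell_i$ in offending outcomes converge to the law of a variable $G$ on $\{0,\dots,\lceil1/\eta\rceil\}$ with $\EE G\ge u$. Jensen's inequality, applied to the piecewise linear interpolation of $k\mapsto e^{\lambda k}$, gives $\EE e^{\lambda G}\ge\EE e^{\lambda G_u}$ for all $\lambda\ge0$.

We use Cram\'er's lower bound~\cite[Theorem~2.2.3]{DZ} in the following form. For $y<y'$, the sum of $D$ independent copies of $G$ exceeds $yD$ with probability at least
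\[
\exp\Bigl(-D\sup_{\lambda\ge0}\bigl(\lambda y'-\ln\EE e^{\lambda G}\bigr)-o(D)\Bigr).
\]
Hence this sum exceeds $(r+2\eta)D$ with probability at least $e^{-D(I_u(r+3\eta)+o(1))}$.

Now draw $W^*$ one element at a time. Since $D=o(K)$, each draw has $\ell_i=k$ with conditional probability at least $(1-o(1))\PP(G=k)$. Passing from independent copies to $W^*$ therefore loses only a factor $e^{-o(D)}$. Because $M+\eta D\le(r+2\eta)D$ for large $K$, this contradicts~\eqref{eq:typ} and proves the claim.

It follows that $\EE\,\phi(\bar\ell)\ge(1-1/D)\phi(j+a')$. Apply~\eqref{eq:down}, let $\eta\to0$, and then let $a'\to a$.

\subsection{Proof of Achievability for Theorem~\ref{thm:3}}

Fix $a'\in(0,a)$, and choose $\xi>0$ with $f-2\xi>a'$ and $\kl(f-2\xi\|a')>\theta$. Apply Lemma~\ref{lem:layout} with $u=j+a'$ and $v=r-\xi$. For large $K$, the leakage is at most $e^{-D\,\kl(f-2\xi\|a')}+e^{-\omega(D)}\le\epsilon$. The download is at most $K(\phi(j+a')+4/B)+O(1)$. Let $a'\to a$ and $B\to\infty$.

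\section{PIR-SI Problem: The case of fixed $D$ and $M$}\label{sec:4}

Let $j=\lfloor M/D\rfloor$.

\subsection{Proof of Converse for Theorem~\ref{thm:4}}

Apply Lemma~\ref{lem:single} with $\eta<1/D$ and $m=M$. Let $y$ be the fraction of indices with $\ell_i\ge j+1$. If $W^*$ consists of such indices, then $\sum_{i\in W^*}\ell_i\ge M+1>M+\eta D$. So~\eqref{eq:tail} gives
\[
\EE\bigl[\max\{y-D/K,0\}^D\bigr]\le\epsilon+\eta^D .
\]
By Jensen's inequality, $\EE y\le\eta+o(1)$. The expectation in~\eqref{eq:down} is then at least $(1-\eta-o(1))/(j+1)$. Let $\eta\to0$.

\subsection{Proof of Achievability for Theorem~\ref{thm:4}}

Use $\lceil K/(j+1)\rceil$ inner blocks of size at most $j+1$, and no outer partitions. If the elements of $V$ lie in distinct blocks, then $\kappa(V)\le jD\le M$. The other $D$-sets form a fraction at most $\binom D2 j/(K-1)$, which is below $\epsilon$ for large $K$. Lemma~\ref{lem:prot} completes the proof.

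\appendix[Proof of Lemma~\ref{lem:tal}]

Put $\lambda=\gamma/p\ge1$. We show by induction on $K$ that every nonempty family $\mathcal A$ closed under taking subsets satisfies
\begin{equation}\label{eq:tal}
\EE\,\lambda^{\min_{A\in\mathcal A}|R_p\setminus A|}\le\frac1{\PP(R_\gamma\in\mathcal A)} .
\end{equation}
For $K=0$ both sides equal $1$. For $K\ge1$, consider the families
\[
\mathcal A_0=\{A\subseteq[K-1]:A\in\mathcal A\},\qquad
\mathcal A_1=\{A\subseteq[K-1]:A\cup\{K\}\in\mathcal A\}.
\]
Then $\mathcal A_1\subseteq\mathcal A_0$. Let their probabilities under $R_\gamma\cap[K-1]$ be $a_0>0$ for $\mathcal A_0$ and $xa_0$ for $\mathcal A_1$, where $0\le x\le1$. Thus $\PP(R_\gamma\in\mathcal A)=a_0(1-\gamma+\gamma x)$.

If $K\notin R_p$, we use a member of $\mathcal A_0$. If $K\in R_p$, we may use a member of $\mathcal A_1$ together with $K$, or a member of $\mathcal A_0$ at an extra cost of one. Put $m=\min\{1/x,\lambda\}$, with $1/0=\infty$. By induction, the left side of~\eqref{eq:tal} is at most $(1+p(m-1))/a_0$. Since $x\le1/m$, $m\ge1$ and $\gamma/m\ge p$,
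\[
1-\gamma+\gamma x\le1-\frac\gamma m(m-1)\le1-p(m-1).
\]
Hence $(1+p(m-1))(1-\gamma+\gamma x)\le1$, which proves~\eqref{eq:tal}.

Now take $\mathcal A=\{A:d(A)\ge k\}$, which is closed under subsets. If it is empty, the lemma is immediate. Otherwise, every $F\in\cF$ has $|F\setminus A|\ge k$ for all $A\in\mathcal A$. The left side of~\eqref{eq:tal} is then at least $\lambda^k\,\PP(R_p\in\cF)$, and the lemma follows. \hfill$\square$

\end{document}
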